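\documentclass{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{thmtools, thm-restate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{prob}[theorem]{Problem}

\newcommand{\I}{\mathcal I}
\newcommand{\W}{\mathcal W}
\renewcommand{\S}{\mathfrak S}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\des}{des}
\DeclareMathOperator{\dd}{dd}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}

\title[The $\gamma$-coefficients of involutions]{A combinatorial
interpretation of the $\gamma$-coefficients of the Eulerian distribution
on involutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Write the descent polynomial of the involutions of $\{1,\dots,n\}$ as
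$I_n(t)=\sum_k a_{n,k}t^k(1+t)^{n-1-2k}$. Guo and Zeng conjectured that
$a_{n,k}\ge0$ and asked what these numbers count. Wang proved the
inequality by a computer-assisted induction. We answer the question:
$a_{n,k}$ counts closed walks of length $n$ in Young's lattice with $k$
descents and no double descents, suitably defined. The same method
interprets the $\gamma$-coefficients for involutions of type $B$. We also
strengthen Wang's theorem by showing that $\gamma$-positivity persists when
the Durfee square of the Robinson--Schensted shape is prescribed.
\end{abstract}

\maketitle

\section{Introduction}

Every polynomial satisfying $p(t)=t^dp(1/t)$ has a unique expansion
\[
  p(t)=\sum_{k=0}^{\lfloor d/2\rfloor}\gamma_k\,t^k(1+t)^{d-2k}.
\]
The numbers $\gamma_k$ are its \emph{$\gamma$-coefficients}, and $p(t)$ is
\emph{$\gamma$-positive} if none of them is negative. See
\cite{athanasiadis} for a survey.

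Write $\S_n$ for the symmetric group on $[n]=\{1,\dots,n\}$. For
$\pi\in\S_n$, let $\des(\pi)$ count the $i\in[n-1]$ with
$\pi(i)>\pi(i+1)$. Let $\dd(\pi)$ count the $i\in[n]$ with
$\pi(i-1)>\pi(i)>\pi(i+1)$, under the convention $\pi(0)=\pi(n+1)=\infty$.
The following classical result is the model for this paper.

\begin{theorem}[Foata--Sch\"utzenberger \cite{foataschutz}]
\label{thm:FS}
For $n\ge1$, the $k$th $\gamma$-coefficient of
$\sum_{\pi\in\S_n}t^{\des(\pi)}$ is
$\#\{\pi\in\S_n:\dd(\pi)=0,\ \des(\pi)=k\}$.
\end{theorem}

The modified Foata--Strehl action \cite{foatastrehl,branden2008} explains
this by dividing $\S_n$ into orbits, each with a descent polynomial of the
form $t^k(1+t)^{n-1-2k}$. The set $\I_n$ of involutions in $\S_n$ is not a
union of such orbits. Its descent polynomial is nevertheless palindromic
\cite{strehl}, so we may write
\[
  I_n(t)=\sum_{\pi\in\I_n}t^{\des(\pi)}
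  =\sum_{k=0}^{\lfloor (n-1)/2\rfloor}a_{n,k}\,t^k(1+t)^{n-1-2k}.
\]
In 2006, Guo and Zeng \cite{guozeng} conjectured the next statement and
asked for a combinatorial interpretation of $a_{n,k}$.

\begin{theorem}[Wang \cite{wang}]
\label{thm:wang}
We have $a_{n,k}\ge0$ for all $n$ and $k$.
\end{theorem}

Wang's proof combines a computer verification for $n\le2000$ with estimates
on a recurrence from \cite{guozeng}. The recurrence has negative terms and
involves a division by $n$, and it does not say what $a_{n,k}$ counts. That
question is restated as \cite[Problem 5.1]{wang}, and to our knowledge it
has remained open. Our main theorem answers it.

The \emph{content} of the cell in row $i$ and column $j$ is $j-i$. A
\emph{corner} of a partition $\lambda$ is a cell that can be added to or
removed from its Young diagram. Different corners have different contents.
Set
\begin{align*}
  M_0(\lambda)&=\{*\}\cup\{\text{even contents of corners of }\lambda\},\\
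  M_1(\lambda)&=\{\text{odd contents of corners of }\lambda\},
\end{align*}
where the symbol $*$ is smaller than every integer. The elements of
$M_\eps(\lambda)$ are the \emph{moves of color $\eps$} at $\lambda$. An
integer move adds or removes the corresponding corner, and $*$ does
nothing. Let $\W_n$ be the set of \emph{walks} consisting of $n$ successive
moves that lead from $\emptyset$ back to $\emptyset$. These are oscillating
tableaux with pauses. The Stanley--Sundaram bijection \cite{sundaram}
identifies $\W_n$ with $\I_n$, the pauses becoming fixed points.

Let $w\in\W_n$. Suppose that its $i$th step starts at $\lambda$, has color
$\eps_i$, and uses the $p_i$th smallest element of $M_{\eps_i}(\lambda)$.
We call $p_i$ the \emph{index} and $\lceil p_i/2\rceil$ the \emph{level} of
this step. We say that $i\in[n-1]$ is a \emph{descent} of $w$ if
\begin{itemize}
\item $\eps_i>\eps_{i+1}$, or
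\item $\eps_i=\eps_{i+1}$ and $p_i>p_{i+1}$, or
\item $\eps_i=\eps_{i+1}$ and $p_i=p_{i+1}$ is even,
\end{itemize}
and we write $\des(w)$ for the number of descents.

A \emph{run} is a maximal string of consecutive steps of one color. A
\emph{block} is a maximal string of consecutive steps of one color and one
level. Suppose that the blocks of a run have levels $\ell_1,\dots,\ell_m$,
and put $\ell_0=\ell_{m+1}=\infty$. The $j$th block is \emph{falling} if
\[
  \ell_{j-1}>\ell_j>\ell_{h-1},
  \qquad\text{where } h=\min\{i>j:\ell_i>\ell_j\}.
\]
When the levels are distinct, this says that $j$ is an ordinary double
descent. Define $\dd(w)$ to be the number of falling blocks plus the number
of descents that lie between two steps of the same block.

\begin{restatable}{theorem}{mainthm}
\label{thm:main}
For $n\ge1$,
\[
  \sum_{w\in\W_n}t^{\des(w)}y^{\dd(w)}
  =\sum_k a_{n,k}\,t^k(1+ty)^{n-1-2k}.
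\]
In particular,
\[
  a_{n,k}=\#\{w\in\W_n:\dd(w)=0,\ \des(w)=k\}.
\]
\end{restatable}

For example, the walks in $\W_5$ with $\dd=0$ are
\[
  (*,*,*,*,*),\quad (*,0,-1,-1,0),\quad (0,-1,-1,*,0),
\]
\[
  (0,-1,*,-1,0),\quad (0,1,*,1,0).
\]
They have $0,1,1,2,2$ descents, and indeed
$I_5(t)=(1+t)^4+2t(1+t)^2+2t^2$.

The proof occupies Sections \ref{sec:des} and \ref{sec:hop}. It uses
neither Theorem \ref{thm:wang} nor a computer. The idea of coloring by
parity and rearranging each monochromatic run comes from Br\"and\'en's work
on sign-graded posets \cite{branden2004,branden2008}. Here a run may repeat
a move, and the pairing of moves into levels is what deals with this. A
different notion of descent for oscillating tableaux was studied by Rubey,
Sagan, and Westbury \cite{rsw}.

Next, let $I_n^B(t)$ enumerate the involutions $\pi$ of the hyperoctahedral
group $B_n$ by the number of $i\in\{0,\dots,n-1\}$ with $\pi(i)>\pi(i+1)$,
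where now $\pi(0)=0$. Moustakas \cite{moustakas} showed that $I_n^B(t)$ is
unimodal, Cao and Liu \cite{caoliu} showed that it is $\gamma$-positive,
and Zeng \cite{zeng} recently derived a refinement by fixed points from the
fixed-point-free case. In Section \ref{sec:B} we define a set $\W_n^B$ of
walks on pairs of partitions and obtain the following interpretation.

\begin{restatable}{theorem}{Bthm}
\label{thm:B}
For $n\ge1$, we have $I_n^B(t)=\sum_k a^B_{n,k}\,t^k(1+t)^{n-2k}$, where
\[
  a^B_{n,k}=\#\{w\in\W_n^B:\dd(w)=0,\ \eps_1\eps_n=0,\ \des(w)+\eps_n=k\}.
\]
\end{restatable}

Our last result refines Theorem \ref{thm:wang}. The \emph{rank} of a
partition is the side length of its Durfee square. Let $I_{n,r}(t)$ be the
descent polynomial of the involutions in $\I_n$ whose Robinson--Schensted
shape has rank $r$.

Let $\mu=(\mu_1>\dots>\mu_r>0)$ be a strict partition. In a standard
shifted tableau, $i$ is a descent if $i+1$ lies in a lower row than $i$,
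and a descent $i\ge2$ is a \emph{peak} if $i-1$ is not a descent. Let
$g_{\mu,k}$ count the standard shifted tableaux of shape $\mu$ with $k$
peaks. Put $m_i=\lceil\mu_i/2\rceil-1$, and consider families $F$ of $r$
vertex-disjoint paths with steps $(1,\pm1)$ that stay weakly above the
horizontal axis, the $i$th going from $(-2m_i,1)$ to the vertical axis.
Define
\[
  c_\mu=\sum_F 2^{e(\mu)+o(F)},
\]
where $e(\mu)$ is the number of even parts of $\mu$ and $o(F)$ is the
number of vertices of $F$ on the horizontal axis.

\begin{restatable}{theorem}{rankthm}
\label{thm:rank}
For $n,r\ge1$, the polynomial $I_{n,r}(t)$ is $\gamma$-positive. More
precisely,
\[
  I_{n,r}(t)=\sum_k\Bigl(2^{2k+1-n}\sum_\mu c_\mu\,g_{\mu,k}\Bigr)
  t^k(1+t)^{n-1-2k},
\]
where $\mu$ ranges over the strict partitions of $n$ with $r$ parts.
\end{restatable}

This is proved in Section \ref{sec:rank}, independently of the earlier
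sections. Summing over $r$ gives a second subtraction-free formula for
$a_{n,k}$.

\section{The descent polynomial of $\W_n$}
\label{sec:des}

The goal of this section is the case $y=1$ of Theorem \ref{thm:main}.

\begin{proposition}
\label{prop:des}
For $n\ge1$, we have $\sum_{w\in\W_n}t^{\des(w)}=I_n(t)$.
\end{proposition}

The only fact about involutions that we need is the following, in which
$I_0(t)=1$.

\begin{theorem}[D\'esarm\'enien--Foata \cite{desarmenien}; see also
\cite{guozeng}]
\label{thm:DF}
Let $G_N=(1-u)^{-N}(1-u^2)^{-\binom N2}$. Then
\[
  \sum_{n\ge0}\frac{I_n(t)\,u^n}{(1-t)^{n+1}}=\sum_{N\ge1}G_N\,t^{N-1}.
\]
\end{theorem}

We begin with two properties of moves.

\begin{lemma}
\label{lem:moves}
Let $\eps\in\{0,1\}$.
\begin{enumerate}
\item[(a)] The moves of color $\eps$ leave the set $M_\eps(\lambda)$
unchanged, and they are commuting involutions.
\item[(b)] The cardinality of $M_\eps(\lambda)$ is even for every
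$\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Encode $\lambda$ by the set $\{\lambda_i-i+\frac12:i\ge1\}$. There is a
corner of content $x$ if and only if this set contains exactly one of
$x\pm\frac12$, and the move $x$ replaces that element by the other. For $x$
of a fixed parity the pairs $\{x\pm\frac12\}$ are disjoint, which gives
(a). The move $x$ changes whether $x-1$ is the content of a corner, does
the same for $x+1$, and has no such effect on any other integer. It
therefore preserves the parities of $\#M_0$ and $\#M_1$. Since
$M_0(\emptyset)=\{*,0\}$ and $M_1(\emptyset)$ is empty, (b) follows.
\end{proof}

We work with matrices over $\mathbb Q[[u]]$ indexed by partitions. Each of
them has finitely many nonzero entries in every row and column. Let
$U_\eps$ be the $0$--$1$ matrix whose $(\lambda,\mu)$ entry is $1$ when
$\mu$ arises from $\lambda$ by adding a cell with content of parity $\eps$,
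and let $D_\eps$ be its transpose. Let $H_\eps$ be diagonal, its entry at
$\lambda$ being the number of addable corners minus the number of removable
corners with content of parity $\eps$. Then
\begin{equation}
\label{eq:comm}
  H_0+H_1=1,\qquad U_\eps D_{1-\eps}=D_{1-\eps}U_\eps.
\end{equation}
The first relation says that addable corners outnumber removable ones by
one. The second holds because unions and intersections of Young diagrams
are Young diagrams, so adding one cell and removing a different one can be
done in either order.

By Lemma \ref{lem:moves}, the moves of color $\eps$ divide the partitions
into finite \emph{cubes}. A cube has one coordinate for each corner of
parity $\eps$, recording whether that cell is absent or present. On a cube,
$U_\eps$, $D_\eps$, and $H_\eps$ are the sums over all coordinates of
$\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$,
$\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$, and
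$\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$. Put
$\kappa=(1-u^2)^{-1/2}$, and let $R_\eps$ act on each cube as the tensor
product of one copy of
$\kappa\left(\begin{smallmatrix}1&u\\u&1\end{smallmatrix}\right)$ per
coordinate. Multiplying $2\times2$ matrices and using
$\kappa u^2+\kappa^{-1}=\kappa$, we find
\begin{equation}
\label{eq:gauss}
  R_\eps=e^{uD_\eps}\kappa^{H_\eps}e^{uU_\eps}
        =e^{uU_\eps}\kappa^{-H_\eps}e^{uD_\eps}.
\end{equation}

The next lemma is a version of the Aztec diamond theorem of Elkies,
Kuperberg, Larsen, and Propp \cite{eklp}, and its proof is a matrix form of
their domino shuffling.

\begin{lemma}
\label{lem:shuffle}
For $N\ge1$, the $(\emptyset,\emptyset)$ entry of $(R_0R_1)^{N-1}R_0$ is
$\kappa^{N^2}$.
\end{lemma}

\begin{proof}
Call this entry $Z_N$, so that $Z_1=\kappa$. Let $N\ge2$, and read
subscripts of matrices modulo $2$. Write each factor of
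$R_0R_1\cdots R_{2N-2}$ in the first form of \eqref{eq:gauss}. By
\eqref{eq:comm} we may interchange every adjacent pair
$e^{uU_j}e^{uD_{j+1}}$. The product becomes
\[
  \bigl(e^{uD_0}\kappa^{H_0}e^{uD_1}\bigr)\cdot
  \prod_{j=1}^{2N-3}\bigl(e^{uU_{j-1}}\kappa^{H_j}e^{uD_{j-1}}\bigr)\cdot
  \bigl(e^{uU_1}\kappa^{H_0}e^{uU_0}\bigr).
\]
As $H_j=1-H_{j-1}$, the second form of \eqref{eq:gauss} shows that the
$j$th middle factor is $\kappa R_{j-1}$. No cell can be removed from
$\emptyset$, so row $\emptyset$ of the first factor and column $\emptyset$
of the last factor are both $\kappa$ times the unit vector at $\emptyset$.
Hence $Z_N=\kappa^{2N-1}Z_{N-1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:des}]
Let the $(\lambda,\mu)$ entry of $T_\eps$ be the length generating
function, in the variable $u$, of descent-free sequences of steps of color
$\eps$ from $\lambda$ to $\mu$. In such a sequence the indices weakly
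increase and no even index is repeated. Fix a cube, and let
$s_1,\dots,s_{2m}$ be the permutation matrices of its moves in increasing
order, the matrix of $*$ being the identity. By Lemma \ref{lem:moves},
their number is even, they commute, and $s_i^2=1$. On this cube, therefore,
\begin{equation}
\label{eq:T}
  T_\eps=\prod_{j=1}^m(1-us_{2j-1})^{-1}(1+us_{2j})
        =\prod_{i=1}^{2m}\kappa\,(1+us_i).
\end{equation}
Thus $T_0=\kappa(1+u)R_0$ and $T_1=R_1$. Since $\{\emptyset\}$ is a cube of
color $1$, Lemma \ref{lem:shuffle} gives
\begin{equation}
\label{eq:GN}
  \bigl((T_0T_1)^N\bigr)_{\emptyset,\emptyset}
  =\kappa^{N^2+N}(1+u)^N=G_N.
\end{equation}

The matrix $T_0T_1$ enumerates all descent-free sequences of steps. So the
coefficient of $u^n$ in \eqref{eq:GN} counts the ways to cut a walk in
$\W_n$ into $N$ descent-free pieces, possibly empty. A cutting distributes
$N-1$ cuts among the $n+1$ places before, between, and after the steps,
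with at least one cut at each descent. It follows that
\[
  \sum_{N\ge1}t^{N-1}[u^n]G_N=\sum_{w\in\W_n}\frac{t^{\des(w)}}{(1-t)^{n+1}},
\]
and we conclude by Theorem \ref{thm:DF}.
\end{proof}

\section{Proof of the interpretation of $a_{n,k}$}
\label{sec:hop}

We now divide $\W_n$ into classes that play the role of the Foata--Strehl
orbits. By Lemma \ref{lem:moves}, all steps of a run are drawn from a
single ordered set of $2m$ moves. Every word over $[2m]$ is the index word
of a legal sequence of these moves, and the endpoint of the sequence
depends only on the multiplicities of the letters modulo $2$. This gives
the following principle.

\medskip
\noindent$(\dagger)$ \emph{Replace the index word of a run by a word over
$[2m]$ with the same length and the same multiplicities modulo $2$. The
result is again a walk, with the same colors and with all other runs
unchanged.}
\medskip

We think of $i\in[n-1]$ as the \emph{gap} between steps $i$ and $i+1$.
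Certain gaps will be called \emph{free}, and each free gap will carry an
operation. There are two kinds.

\medskip
\noindent\underline{Flips.}
Every gap inside a block is free. In a block of level $\ell$, each index is
$2\ell-1$ or $2\ell$. Both values are available, by Lemma
\ref{lem:moves}(b), and we call them partners. A gap $i$ inside the block
is a descent exactly when $p_i$ is even. The \emph{flip} at $i$ replaces
$p_i$ by its partner, and also replaces the last index of the block by its
partner. Each multiplicity changes by $0$ or $\pm2$, so $(\dagger)$
applies. Whether a gap between two blocks is a descent depends only on
colors and levels. Hence the flip changes the descent status of $i$ and of
no other gap.

\medskip
\noindent\underline{Hops.}
The levels of the blocks of a run form a word with no two adjacent letters
equal. We use the version of valley hopping suited to such words (compare
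\cite{lsw}). The \emph{section} of a block of level $\ell$ is the maximal
string of consecutive blocks of its run that contains it and has all levels
at most $\ell$. It has the form
\[
  S=V_0B_1V_1\cdots B_bV_b,
\]
where the \emph{top blocks} $B_1,\dots,B_b$ have level $\ell$ and the $V_j$
consist of blocks of lower level. The strings $V_1,\dots,V_{b-1}$ are
nonempty, and every nonempty $V_j$ is itself a section. Two different
sections are either disjoint, or one of them lies in a $V_j$ of the other.

Assign each gap between adjacent blocks of a run to the section of the
higher of the two blocks. The gaps assigned to $S$ are those between a top
block and a nonempty $V_j$. From left to right, they alternate between
descents and non-descents. Their number is odd exactly when one of
$V_0,V_b$ is empty and the other is not, and we then call $S$
\emph{mobile}. A mobile section has a top block at exactly one of its ends,
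and we declare the gap of $S$ next to that block to be free. The \emph{hop}
at this gap carries the block to the other end:
\[
  B_1V_1B_2\cdots B_bV_b\ \longleftrightarrow\ V_1B_2\cdots B_bV_bB_1.
\]
The free gap is a descent on the left side and a non-descent on the right
side. For example, with blocks in parentheses, a hop exchanges the index
words $(3)(1)(4)(22)$ and $(1)(4)(22)(3)$.

A hop only permutes indices, so $(\dagger)$ applies. Any block of the run
that borders $S$ has level greater than $\ell$. Hence no blocks merge, and
sections go to sections, mobile ones to mobile ones. We identify the free
gaps before and after a hop by following their blocks and sections. With
this identification, a hop changes the descent status of its own free gap
and of no other free gap.

\medskip
Call two walks \emph{equivalent} if they are connected by flips and hops.

\begin{lemma}
\label{lem:class}
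Suppose that $w$ has $f$ free gaps, and that $d$ of its remaining gaps are
descents. Then $f=n-1-2d+\eps_1-\eps_n$, and
\[
  \sum_{w'\text{ equivalent to }w}t^{\des(w')}y^{\dd(w')}=t^d(1+ty)^f.
\]
\end{lemma}

\begin{proof}
Exactly half of the non-free gaps assigned to any one section are descents.
The other non-free gaps are the color changes, and among these the number
of descents minus the number of non-descents is $\eps_1-\eps_n$. So there
are $2d-\eps_1+\eps_n$ non-free gaps, which proves the formula for $f$. The
colors and $f$ are constant on the class of $w$, and hence so is $d$.

By definition, a block is falling if and only if it is the first block of
its own section and the last block of that section is lower. Equivalently,
it begins its own section, which is mobile and has a descent at its free
gap. Therefore $\dd(w')$ is the number of free gaps of $w'$ that are
descents, and $\des(w')=d+\dd(w')$.

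The $f$ operations are involutions, and they commute. This is clear for two
flips. A hop moves blocks without altering them, so it commutes with flips.
Hops of disjoint sections commute. Finally, the hop of $S$ treats each
$V_j$ as a unit, so it commutes with the hops inside $V_j$. The class of
$w$ is thus an orbit of $(\mathbb Z/2\mathbb Z)^f$. Each generator toggles
one free gap, so every subset of the free gaps is the set of free descents
of exactly one member of the class.
\end{proof}

We can now prove the main theorem, which we recall.

\mainthm*

\begin{proof}
No step of color $1$ starts or ends at $\emptyset$, so $\eps_1=\eps_n=0$
for every $w\in\W_n$. Let $a'_{n,k}$ be the number of equivalence classes
with $d=k$. By Lemma \ref{lem:class},
\[
  \sum_{w\in\W_n}t^{\des(w)}y^{\dd(w)}
  =\sum_k a'_{n,k}\,t^k(1+ty)^{n-1-2k}.
\]
At $y=1$, Proposition \ref{prop:des} and the uniqueness of the
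$\gamma$-expansion give $a'_{n,k}=a_{n,k}$. Setting $y=0$ gives the last
assertion.
\end{proof}

\section{Involutions of type $B$}
\label{sec:B}

For a pair $(\lambda,\mu)$ of partitions, let $M_0(\lambda,\mu)$ be the
ordered list consisting of $M_0(\lambda)$ followed by $M_1(\mu)$. Let
$M_1(\lambda,\mu)$ consist of $M_0(\mu)$ followed by $M_1(\lambda)$. Each
move acts on its own component, and the moves in $M_\eps(\lambda,\mu)$ are
given color $\eps$. In particular, there are two distinct pauses, one of
each color. Let $\W_n^B$ be the set of sequences of $n$ successive moves
from $(\emptyset,\emptyset)$ to itself, with indices, $\des$, and $\dd$
defined as before.

Lemma \ref{lem:moves} remains true for pairs. Hence so do \eqref{eq:T} and
Lemma \ref{lem:class}, which use nothing else about the moves. In place of
Theorem \ref{thm:DF} we use the identity
\begin{equation}
\label{eq:moustakas}
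  \sum_{n\ge0}\frac{I_n^B(t)\,u^n}{(1-t)^{n+1}}
  =\sum_{N\ge0}\frac{t^N}{(1-u)^{2N+1}(1-u^2)^{N^2}}
\end{equation}
of Moustakas \cite{moustakas}. For the order on signed letters used here,
see \cite[Theorem 1.1 and Corollary 3.3]{zeng}.

\Bthm*

\begin{proof}
By \eqref{eq:T}, the matrices of descent-free monochromatic sequences are
$T_0^B=T_0\otimes T_1$ and $T_1^B=T_1\otimes T_0$. By \eqref{eq:GN}, the
diagonal entry of $(T_0^BT_1^B)^NT_0^B$ at $(\emptyset,\emptyset)$ is
\[
  G_{N+1}G_N=(1-u)^{-2N-1}(1-u^2)^{-N^2}.
\]
This entry enumerates walks cut into $N+1$ descent-free pieces, the last of
which has no step of color $1$. The condition on the last piece is
automatic if $\eps_n=0$, and it forces a cut after step $n$ if $\eps_n=1$.
Comparing with \eqref{eq:moustakas}, we get
\[
  I_n^B(t)=\sum_{w\in\W_n^B}t^{\des(w)+\eps_n}.
\]

Consider an equivalence class, let $w$ be its unique member with
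$\dd(w)=0$, and put $k=\des(w)+\eps_n$. By Lemma \ref{lem:class}, the class
contributes
\[
  t^k(1+t)^{n-1-2k+\eps_1+\eps_n}
\]
to the sum. If $\eps_1\ne\eps_n$, this is $t^k(1+t)^{n-2k}$.

Exchanging the two components reverses all colors and preserves all
indices. It is a $\des$-preserving bijection from the walks with
$\eps_1=\eps_n=0$ to those with $\eps_1=\eps_n=1$, because such walks have
equally many color changes in each direction. The second set of walks
therefore contributes $t$ times as much as the first. So we may omit it and
count each class with $\eps_1=\eps_n=0$ with weight $t^k(1+t)^{n-2k}$.
\end{proof}

\section{Proof of the $\gamma$-positivity of $I_{n,r}(t)$}
\label{sec:rank}

We compare specializations of Schur functions $s_\lambda$ and Schur
$Q$-functions $Q_\mu$. The Robinson--Schensted correspondence takes
involutions bijectively to standard Young tableaux and preserves descent
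sets. By \cite[Sections 7.19 and 7.23]{ec2},
\begin{equation}
\label{eq:schur}
  \frac{I_{n,r}(t)}{(1-t)^{n+1}}=\sum_{N\ge1}t^{N-1}
  \sum_{\substack{\lambda\vdash n\\ \rank\lambda=r}}s_\lambda(1^N).
\end{equation}
For a strict partition $\mu$ of $n$, Stembridge's theory of enriched
$P$-partitions \cite[Sections 2 and 4]{stembridge97} gives
\begin{equation}
\label{eq:enriched}
  \sum_{N\ge1}t^{N-1}Q_\mu(1^N)=\frac1{(1-t)^{n+1}}
  \sum_k 2^{2k+1}g_{\mu,k}\,t^k(1+t)^{n-1-2k}.
\end{equation}
(Peaks of shifted tableaux were recently used by Ge and Lin \cite{gelin} to
interpret the $\gamma$-coefficients of a different family of polynomials.)

Fix $N,r\ge1$ and a small real number $u>0$. Define $v\in(0,1)$ by
$u=2v/(1+v^2)$, and again put $\kappa=(1-u^2)^{-1/2}$. We will evaluate two
generating functions as the same integral,
\[
  \Phi=\frac1{r!}\oint\!\cdots\!\oint
  \det\Bigl(\frac1{1+z_iz_j}\Bigr)_{i,j=1}^r\,
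  \prod_{i=1}^r\frac{1+z_i}{1-z_i}
  \left(\frac{(z_i+v)(1+vz_i)}{(z_i-v)(1-vz_i)}\right)^{\!N}
  \frac{dz_i}{2\pi\ii},
\]
in which each $z_i$ runs counterclockwise over a small circle around $v$.

\begin{lemma}
\label{lem:schur}
We have $\sum_{\rank\lambda=r}s_\lambda(1^N)\,u^{|\lambda|}=\Phi$.
\end{lemma}

\begin{proof}
For a matrix $X$ with $r$ rows and columns $0,1,2,\dots$, let $\Sigma(X)$
be the sum of its $r\times r$ minors. Let $E_{ab}=1+\sgn(a-b)$. We first
note that
\begin{equation}
\label{eq:square}
  \Sigma(X)^2=\det(XEX^{\mathsf T}).
\end{equation}
Indeed, $XEX^{\mathsf T}=Y+\rho\rho^{\mathsf T}$, where
$Y=X(\sgn(a-b))X^{\mathsf T}$ is skew-symmetric and $\rho$ is the vector of
row sums of $X$. So its determinant is $\det Y+\det Y'$, where
$Y'=\left(\begin{smallmatrix}Y&\rho\\-\rho^{\mathsf T}&0\end{smallmatrix}\right)$.
Of $Y$ and $Y'$, the one of odd size is singular. The other has Pfaffian
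$\pm\Sigma(X)$ by Okada's minor summation formula
\cite{okada,stembridge90}.

In Frobenius notation, sorting the semistandard tableaux of hook shape by
their smallest entry gives
\[
  s_{(a|b)}(1^N)=\sum_{m=0}^{N-1}\binom{m+a}a\binom mb.
\]
By the formulas of Giambelli and Cauchy--Binet, the sum in the lemma equals
$u^r\sum_L\alpha_L\beta_L$. Here $L$ ranges over the $r$-subsets of
$\{0,\dots,N-1\}$, and
\[
  \alpha_L=\Sigma\Bigl(\tbinom{m+a}au^a\Bigr)_{m\in L,\,a\ge0},\qquad
  \beta_L=\Sigma\Bigl(\tbinom mau^a\Bigr)_{m\in L,\,a\ge0}.
\]
We have $\sum_{a,b}E_{ab}x^ay^b=(1+x)/((1-x)(1-xy))$. So by
\eqref{eq:square}, $\alpha_L^2$ and $\beta_L^2$ are the principal minors on
$L$ of the coefficient matrices of
\begin{align*}
  \mathcal A(\sigma,\tau)&=\frac{1-\sigma+u}{1-\sigma-u}\cdot
     \frac1{(1-\sigma)(1-\tau)-u^2},\\
  \mathcal B(\sigma,\tau)&=\frac{1-\sigma+u\sigma}{1-\sigma-u\sigma}\cdot
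     \frac1{(1-\sigma)(1-\tau)-u^2\sigma\tau}.
\end{align*}
These satisfy
$\mathcal A(\kappa^{-2}\sigma,\kappa^{-2}\tau)=(1-u)^{-2}\mathcal B(\sigma,\tau)$.
As power series in $u$, $\alpha_L$ and $\beta_L$ have the same nonzero
lowest term. It comes from the columns $0,\dots,r-1$, since $\binom{m+a}a$
and $\binom ma$ are both polynomials in $m$ with leading term $m^a/a!$.
Taking square roots, we obtain
\[
  \alpha_L=(1-u)^{-r}\beta_L\prod_{m\in L}\kappa^{2m}.
\]
Hence $u^r\alpha_L\beta_L$ is the principal minor on $L$ of the coefficient
matrix $K$ of
\[
  \frac u{1-u}\,\mathcal B(\kappa\sigma,\kappa\tau)
  =\frac{\psi(\sigma)}{1-\tau\phi(\sigma)},
\]
where
\[
  \phi(\sigma)=\frac{\kappa-\sigma}{1-\kappa\sigma},\qquad
  \psi(\sigma)=\frac u{1-u}\cdot
  \frac{1-\kappa(1-u)\sigma}{(1-\kappa(1+u)\sigma)(1-\kappa\sigma)}.
\]

Thus $K_{m,m'}$ is the residue of
$\psi(\sigma)\phi(\sigma)^{m'}\sigma^{-m-1}$ at $0$. Write
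$\phi_i=\phi(\sigma_i)$. Apply the integral form of Cauchy--Binet to each
principal minor of $K$, and then sum over $L$ by the ordinary form. This
gives
\[
  u^r\sum_L\alpha_L\beta_L=\frac1{r!}\oint\!\cdots\!\oint
  \det\left(\frac{(\phi_i/\sigma_j)^N-1}{\phi_i-\sigma_j}\right)
  \prod_{i=1}^r\psi(\sigma_i)\frac{d\sigma_i}{2\pi\ii},
\]
with small circles around $0$ as contours. Split each column according to
the two terms of the numerator. As $\phi(0)\ne0$, a summand that uses the
term $-1$ in column $j$ is holomorphic in $\sigma_j$ and integrates to
zero. What remains is
\[
  \frac1{r!}\oint\!\cdots\!\oint\det\Bigl(\frac1{\phi_i-\sigma_j}\Bigr)
  \prod_{i=1}^r\psi(\sigma_i)\Bigl(\frac{\phi_i}{\sigma_i}\Bigr)^{\!N}
  \frac{d\sigma_i}{2\pi\ii}.
\]

Finally, substitute $\sigma=(z-v)/(z+v)$. From $\kappa=(1+v^2)/(1-v^2)$ and
$\kappa(1\pm u)=(1\pm v)/(1\mp v)$, we get
\begin{gather*}
  \phi=\frac{1+vz}{1-vz},\qquad
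  \psi=\frac{(1+z)(z+v)}{(1-z)(1-vz)},\qquad
  d\sigma=\frac{2v\,dz}{(z+v)^2},\\
  \phi_i-\sigma_j=\frac{2v(1+z_iz_j)}{(1-vz_i)(z_j+v)}.
\end{gather*}
The integral becomes $\Phi$.
\end{proof}

\begin{lemma}
\label{lem:Q}
We have $\sum_\mu c_\mu\,Q_\mu(1^N)\,(u/2)^{|\mu|}=\Phi$, where $\mu$
ranges over the strict partitions with $r$ parts.
\end{lemma}

\begin{proof}
Consider a single path from $(-2m,1)$ to $(0,2a+1)$, weighted by $2$ for
each visit to the horizontal axis. Its weight is the number of unrestricted
paths from $(-2m,1)$ of which it is the absolute value. The total weight of
such paths is therefore
\[
  \binom{2m}{m-a}+\binom{2m}{m-a-1}=\binom{2m+1}{m-a}.
\]
All heights at even abscissas are odd. So of two disjoint paths, the one
that starts earlier stays above the other. The
Lindstr\"om--Gessel--Viennot lemma now gives
\[
  c_\mu=2^{e(\mu)}\sum_{a_1>\dots>a_r\ge0}
  \det\left(\binom{2m_i+1}{m_i-a_j}\right)_{i,j=1}^r.
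\]
For small $z$ and $\xi=z/(1+z^2)$, we have
\[
  \sum_{m\ge0}\binom{2m+1}{m-a}(\xi^{2m+1}+2\xi^{2m+2})
  =\frac{(1+2\xi)\,z^{2a+1}}{\sqrt{1-4\xi^2}}
  =\frac{1+z}{1-z}\,z^{2a+1}.
\]
Apply Cauchy--Binet, and then Littlewood's identity
\cite[I.5, Example 4]{macdonald} in the form
\[
  \sum_{a_1>\dots>a_r\ge0}\det(y_i^{a_j})
  =\prod_i\frac1{1-y_i}\prod_{i<j}\frac{y_i-y_j}{1-y_iy_j}.
\]
With $\xi_i=z_i/(1+z_i^2)$, the result is
\begin{equation}
\label{eq:C}
  \sum_\mu c_\mu\det(\xi_i^{\mu_j})
  =\prod_i\frac{z_i}{(1-z_i)^2}
   \prod_{i<j}\frac{z_i^2-z_j^2}{1-z_i^2z_j^2}.
\end{equation}

Next, the symmetrization formula \cite[III.2 and III.8]{macdonald} reads
\[
  Q_\mu(x_1,\dots,x_N)=2^r\sum_{l_1,\dots,l_r}\ \prod_{i=1}^r
  \Biggl(x_{l_i}^{\mu_i}\prod_{l\notin\{l_1,\dots,l_i\}}
  \frac{x_{l_i}+x_l}{x_{l_i}-x_l}\Biggr),
\]
the sum being over distinct $l_1,\dots,l_r\in[N]$. Take distinct $x_l$
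inside a small circle around $u/2$. By the residue theorem, the right side
equals
\[
  \oint\!\cdots\!\oint\prod_{i<j}\frac{\xi_j-\xi_i}{\xi_j+\xi_i}\,
  \prod_{i=1}^r\Biggl(\xi_i^{\mu_i}\prod_{l=1}^N
  \frac{\xi_i+x_l}{\xi_i-x_l}\Biggr)\frac{d\xi_i}{2\pi\ii\,\xi_i},
\]
taken over that circle. By continuity we may set every $x_l$ equal to
$u/2$. By antisymmetry we may replace $\prod_i\xi_i^{\mu_i}$ by
$\det(\xi_i^{\mu_j})/r!$.

Multiply by $c_\mu$ and sum using \eqref{eq:C}. The convergence is uniform,
since $0\le c_\mu\le2^{|\mu|}$. In the variables $z_i$, we have
\begin{gather*}
  \frac{\xi+u/2}{\xi-u/2}=\frac{(z+v)(1+vz)}{(z-v)(1-vz)},\qquad
  \frac z{(1-z)^2}\,\frac{d\xi}\xi=\frac{1+z}{1-z}\,\frac{dz}{1+z^2},\\
  \frac{z_i^2-z_j^2}{1-z_i^2z_j^2}\cdot\frac{\xi_j-\xi_i}{\xi_j+\xi_i}
  =-\frac{(z_i-z_j)^2}{(1+z_iz_j)^2}.
\end{gather*}
The sum is therefore $\Phi$, by Cauchy's determinant
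\[
  \det\Bigl(\frac1{1+z_iz_j}\Bigr)
  =\prod_i\frac1{1+z_i^2}\prod_{i<j}\frac{-(z_i-z_j)^2}{(1+z_iz_j)^2}.
  \qedhere
\]
\end{proof}

\rankthm*

\begin{proof}
Lemmas \ref{lem:schur} and \ref{lem:Q} hold for all small $u>0$, so we may
compare coefficients of $u^n$:
\[
  \sum_{\substack{\lambda\vdash n\\ \rank\lambda=r}}s_\lambda(1^N)
  =2^{-n}\sum_\mu c_\mu\,Q_\mu(1^N).
\]
Multiply by $t^{N-1}$, sum over $N\ge1$, and apply \eqref{eq:schur} and
\eqref{eq:enriched}.
\end{proof}

\begin{remark}
Take $n=8$ and $r=2$. For $\mu=(7,1),(6,2),(5,3)$ we have $c_\mu=29,24,9$,
and $(g_{\mu,1},g_{\mu,2},g_{\mu,3})=(6,0,0),(4,10,0),(2,8,4)$. The
$\gamma$-coefficients of $I_{8,2}(t)$ for $k=1,2,3$ are thus $288/32=9$,
$312/8=39$, and $36/2=18$. Since $I_{8,1}(t)=(1+t)^7$, these are
$a_{8,1}$, $a_{8,2}$, and $a_{8,3}$.
\end{remark}

\section{Concluding remarks and open problems}

Through the Stanley--Sundaram bijection, Theorem \ref{thm:main} exhibits
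$a_{n,k}$ as the size of an explicit set of involutions. However, our proof
that the two descent statistics are equidistributed uses generating
functions.

\begin{prob}
Find an explicit bijection $\I_n\to\W_n$ that preserves $\des$. Can it be
chosen so that the rank of the Robinson--Schensted shape is constant on
each equivalence class?
\end{prob}

The pauses are essential in Lemma \ref{lem:moves}(b), and the method does
not cover fixed-point-free involutions. Some obstacle is to be expected,
because their descent polynomial in $\S_4$ is $t(1+t)^2-t^2$. Wang
\cite{wang} proved $\gamma$-positivity for these involutions in $\S_{2n}$
when $n\ge9$.

\begin{prob}
Interpret the $\gamma$-coefficients of the fixed-point-free involutions in
$\S_{2n}$ for $n\ge9$.
\end{prob}

Finally, Dilks conjectured a $q$-analog of Theorem \ref{thm:wang} that also
records the major index; see \cite[Conjecture 5.2]{wang}. We have not
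proved this conjecture, but Theorem \ref{thm:main} supplies a set on which
to look for the missing statistic.

\begin{prob}
Find a statistic on $\{w\in\W_n:\dd(w)=0,\ \des(w)=k\}$ whose generating
function is the $q$-analog of $a_{n,k}$ proposed by Dilks.
\end{prob}

\begin{thebibliography}{99}

\bibitem{athanasiadis}
C.~A. Athanasiadis, Gamma-positivity in combinatorics and geometry,
\emph{S\'em. Lothar. Combin.} 77 (2018), Art.~B77i.

\bibitem{branden2004}
P.~Br\"and\'en, Sign-graded posets, unimodality of $W$-polynomials and the
Charney--Davis conjecture, \emph{Electron. J. Combin.} 11(2) (2004), R9.

\bibitem{branden2008}
P.~Br\"and\'en, Actions on permutations and unimodality of descent
polynomials, \emph{European J. Combin.} 29 (2008), 514--531.

\bibitem{caoliu}
J.~Cao and L.~L. Liu, The Eulerian distribution on the involutions of the
hyperoctahedral group is indeed $\gamma$-positive, \emph{Graphs Combin.} 37
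(2021), 1943--1951.

\bibitem{desarmenien}
J.~D\'esarm\'enien and D.~Foata, Fonctions sym\'etriques et s\'eries
hyperg\'eom\'etriques basiques multivari\'ees, \emph{Bull. Soc. Math.
France} 113 (1985), 3--22.

\bibitem{eklp}
N.~Elkies, G.~Kuperberg, M.~Larsen, and J.~Propp, Alternating-sign matrices
and domino tilings, I and II, \emph{J. Algebraic Combin.} 1 (1992),
111--132 and 219--234.

\bibitem{foataschutz}
D.~Foata and M.-P. Sch\"utzenberger, \emph{Th\'eorie g\'eom\'etrique des
polyn\^omes eul\'eriens}, Lecture Notes in Math. 138, Springer, 1970.

\bibitem{foatastrehl}
D.~Foata and V.~Strehl, Rearrangements of the symmetric group and
enumerative properties of the tangent and secant numbers, \emph{Math. Z.}
137 (1974), 257--264.

\bibitem{gelin}
R.~Ge and Z.~Lin, Combinatorics of $\gamma$-positivity of inverse descent
polynomials with fixed peaks, arXiv:2612.33330.

\bibitem{guozeng}
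V.~J.~W. Guo and J.~Zeng, The Eulerian distribution on involutions is
indeed unimodal, \emph{J. Combin. Theory Ser. A} 113 (2006), 1061--1071.

\bibitem{lsw}
S.~Linusson, J.~Shareshian, and M.~L. Wachs, Rees products and
lexicographic shellability, \emph{J. Comb.} 3 (2012), 243--276.

\bibitem{macdonald}
I.~G. Macdonald, \emph{Symmetric Functions and Hall Polynomials}, 2nd ed.,
Oxford University Press, 1995.

\bibitem{moustakas}
V.-D.~P. Moustakas, The Eulerian distribution on the involutions of the
hyperoctahedral group is unimodal, \emph{Graphs Combin.} 35 (2019),
1077--1090.

\bibitem{okada}
S.~Okada, On the generating functions for certain classes of plane
partitions, \emph{J. Combin. Theory Ser. A} 51 (1989), 1--23.

\bibitem{rsw}
M.~Rubey, B.~E. Sagan, and B.~W. Westbury, Descent sets for symplectic
groups, \emph{J. Algebraic Combin.} 40 (2014), 187--208.

\bibitem{ec2}
R.~P. Stanley, \emph{Enumerative Combinatorics}, Vol.~2, Cambridge
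University Press, 1999.

\bibitem{stembridge90}
J.~R. Stembridge, Nonintersecting paths, Pfaffians, and plane partitions,
\emph{Adv. Math.} 83 (1990), 96--131.

\bibitem{stembridge97}
J.~R. Stembridge, Enriched $P$-partitions, \emph{Trans. Amer. Math. Soc.}
349 (1997), 763--788.

\bibitem{strehl}
V.~Strehl, Symmetric Eulerian distributions for involutions, \emph{S\'em.
Lothar. Combin.} 1 (1981).

\bibitem{sundaram}
S.~Sundaram, The Cauchy identity for $Sp(2n)$, \emph{J. Combin. Theory
Ser. A} 53 (1990), 209--238.

\bibitem{wang}
D.~Wang, The Eulerian distribution on involutions is indeed
$\gamma$-positive, \emph{J. Combin. Theory Ser. A} 165 (2019), 139--151;
arXiv:1808.08481.

\bibitem{zeng}
J.~Zeng, A fixed-point Worpitzky identity and a positive binomial transform
for type $B$ involutions, arXiv:2609.04922.

\end{thebibliography}

\end{document}
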